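# Divergence without a winner, null recurrence and power-law weights in a neural network with stochastic STDP

Claude

*Autonomous unpublished manuscript*

## Abstract

In Helson's stochastic model of spike-timing dependent plasticity (STDP), the synaptic weights form a Markov chain in the limit of slow plasticity. This chain can diverge, and simulations show one synapse taking over. We ask whether divergence requires a winner, and show that it does not. For three identical neurons with suitable parameters, the total weight grows like $t^{1+o(1)}$ while every synapse returns to its minimum at arbitrarily large times. For every $N\ge3$ we then construct an open set of parameters, with non-identical neurons, on which one continuous exponent $\kappa$ governs the chain. It diverges without a winner if $\kappa<0$, is null recurrent if $0<\kappa<1$, and has stationary tails $r^{1-\kappa+o(1)}$ if $1<\kappa<\infty$. All values of $\kappa$ occur in one network when only the amplitude of potentiation varies. Our examples have sigmoid gains, low spontaneous rates and short exponential learning windows, with depression stronger than potentiation at every delay.

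## 1 Introduction

STDP strengthens a synapse when the presynaptic neuron fires shortly before the postsynaptic one, and weakens it in the opposite case. It is known to make synapses compete [17], and its stability is usually related to the balance between potentiation and depression [5]. Rigorous work has dealt with averaging principles and with the long-time behaviour of a single synapse [14, 15]. For large networks, a mean-field description is proposed in [4].

Helson [3] introduced a recurrent network in which the weights are integers and change with a small probability at each spike. After separating the time scales, he obtained a Markov chain for the weights alone and gave sufficient conditions for its positive recurrence and its transience. Three of his observations motivate this paper. First, weights can diverge although depression dominates at every delay. Second, simulations show a winner-take-all selection of one synapse. Third, the available criterion for null recurrence requires the drifts to vanish, and he suggests that a larger null recurrent range calls for another plasticity rule.

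We ask the following question: *when the total weight diverges, must some synapse diverge?* If so, divergence would at least store a permanent connection. We show that the answer is negative with three neurons. A strong synapse $1\to2$ makes $2\to3$ grow, which in turn destroys $1\to2$. The weight therefore travels around the triangle, and it can be amplified at each turn.

If one neuron has a higher maximal rate than the others, the weight has two possible routes and chooses between them at random. The total weight then behaves like a product of random factors, although the rule is additive and its rates are bounded. This gives stationary power laws with any exponent, and null recurrence on an open set of parameters, for the original rule.

The proof shows that the weights stay close to a union of nine quarter planes, and computes their drifts there. Random walks on such unions were classified by Fayolle, Ignatyuk, Malyshev and Menshikov [2]; see also [10, 11]. The idea that a random choice of face creates a null recurrent phase is theirs. Our chain does not satisfy their homogeneity assumptions, so we prove the criteria we need.

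## 2 Presentation of the model and results

#### Neuron model

There are $N$ neurons, with states $V^i\in\{0,1\}$. For $i\ne j$, the synapse $ij$ from $i$ to $j$ has weight $w^{ij}\in\{1,2,\dots\}$. An active neuron returns to rest at rate $\beta$. A resting neuron $j$ spikes, that is, becomes active, at rate
$$\alpha_j(w,v)=\xi_j\Big(\sum_{i\neq j}w^{ij}v^i\Big).$$
The gain $\xi_j:\mathbb N\to(0,\infty)$ is bounded and nondecreasing. We call it a sigmoid if it has the form $\alpha_m+S_0/(1+e^{-\sigma(x-x_0)})$.

Let $S^i$ be the time since the last spike of neuron $i$. For fixed $w$, the process $(S,V)$ has a unique invariant law $\pi^w$ [3, Theorem 3.1]. We write $\mu$ for its $V$-marginal.

#### Plasticity rule

Let $p^\pm(s)=A_\pm e^{-s/\tau_\pm}$. When $j$ spikes, each $w^{ij}$ increases by one with probability $\epsilon p^+(S^i)$, and each $w^{ji}>1$ decreases by one with probability $\epsilon p^-(S^i)$.

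#### The weight process

We study the limit $(W_t)$ obtained in [3] as $\epsilon\to0$ on the time scale $1/\epsilon$. In this chain $w^{ij}$ increases by one at rate $r^+_{ij}$ and, if $w^{ij}>1$, decreases by one at rate $r^-_{ij}$, where
$$r^+_{ij}=A_+c_{ij}(\tau_+),\qquad r^-_{ij}=A_-c_{ji}(\tau_-),\qquad c_{ij}(\tau)=\mathbb E_{\pi^w}\big[\alpha_j(w,V)\mathbf 1_{V^j=0}\,e^{-S^i/\tau}\big].\tag{1}$$

Let $q$ be the diagonal matrix of total jump rates of $V$. Let $B_i$ be the matrix of rates of the spikes of $i$, and $O_i$ the matrix of rates of all other jumps. The generator of $(S,V)$ maps $e^{-s_i/\tau}\phi(v)$ to $B_i\phi+e^{-s_i/\tau}(O_i-q-\tau^{-1})\phi$. Integrating against $\pi^w$ gives
$$c_{ij}(\tau)=\tau\,\mu B_i\,(I+\tau q-\tau O_i)^{-1}B_j\mathbf 1=\tau\sum_{n\ge0}\mu B_i(\tau RO_i)^nRB_j\mathbf 1,\qquad R=(I+\tau q)^{-1}.\tag{2}$$

The parameters are $(\beta,A_\pm,\tau_\pm,\xi_1,\dots,\xi_N)$, with the uniform norm on gains. By (2), the rates extend to the compact set of weights in $\{1,2,\dots,\infty\}$ as positive functions, jointly continuous in the weights and the parameters. In particular they are bounded above and below, and $W$ is irreducible. We write $|w|$ for the sum of the coordinates of $w$.

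#### Main results

**Definition 2.1.** The weights *diverge without a winner* if $|W_t|=t^{1+o(1)}$ as $t\to\infty$ and, for every synapse $ij$, the set $\{t:W^{ij}_t=1\}$ is unbounded.

**Theorem 2.2.** *There are three identical sigmoid neurons and windows with $p^+<p^-$ for which, from every initial state, the weights almost surely diverge without a winner. The same holds for all nearby parameters. If $N=2$ and $p^+<p^-$ on $[0,\infty)$, this event has probability zero.*

**Theorem 2.3.** *Let $N\ge3$. There are an open set $\mathcal O$ of parameters and a continuous function $\kappa:\mathcal O\to[-\infty,+\infty]$ with the following properties.*

1. *If $\kappa=+\infty$, then $W$ is positive recurrent and its invariant law has moments of all orders.*
2. *If $1<\kappa<\infty$, then $W$ is positive recurrent, and its invariant law $\nu$ satisfies, for all distinct $i,j\in\{1,2,3\}$,*
$$\nu(w^{ij}\ge r)=r^{1-\kappa+o(1)}\qquad(r\to\infty).$$
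3. *If $0<\kappa<1$, then $W$ is null recurrent.*
4. *If $\kappa<0$, then from every initial state the weights almost surely diverge without a winner.*

*Moreover, $\mathcal O$ contains a segment along which only $A_+$ varies and $\kappa$ takes every value in $[-\infty,+\infty]$. On this segment the gains are sigmoids, $\tau_+=\tau_-$ and $A_+<A_-$.*

Sections 3 and 4.1 give general criteria under two assumptions on the rates. Section 4.2 constructs networks satisfying these assumptions, and Section 5 deduces the theorems.

## 3 Reduction to a walk on nine faces

Let $N\ge3$, and put $X^{ij}_t=W^{ij}_t-1$. A synapse $e$ is *present* in the state $x$ if $x_e\ge1$. The *main* synapses are the six synapses between neurons $1,2,3$. In Sections 3 and 4.1, $c$ and $C$ are positive constants that may change from line to line. Those of Section 3 can be chosen locally uniformly in the parameters.

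### 3.1 Circuits, faces and drifts

Let $\{i,j,k\}=\{1,2,3\}$. The *faces* are the six *paths* $\{ij,jk\}$ and the three *forks* $\{ij,ik\}$. The *circuits* are the sets
$$\{ij,ji\},\qquad\{ij,kj\},\qquad\{ij,jk,ki\},$$
together with the singletons $\{e\}$ where $e$ is not a main synapse. A set of synapses contains no circuit if and only if it is contained in a face. Let $\Sigma$ be the set of states whose present synapses are contained in a face.

**Assumption 3.1.** For every state, infinite coordinates included, $r^+_e<\frac14r^-_e$ whenever $e$ belongs to a circuit of present synapses.

We allow $X$ to start with infinite coordinates on a subset of a face. These coordinates stay infinite, but we count their jumps and record their increments.

**Proposition 3.2.** *Under Assumption 3.1, $X$ reaches $\Sigma$ almost surely. From any point of $\Sigma$, the number $J\ge1$ of jumps until the next visit to $\Sigma$ satisfies $\mathbb P(J>n)\le Ce^{-cn}$.*

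*Proof.* Let $P$ be the kernel of the jump chain. Each allowed jump has probability bounded below. For a circuit $Q$, put $Y_Q=\min_{e\in Q}x_e$. Suppose $Y_Q\ge1$ and let $e$ attain the minimum. Then $Y_Q$ can increase only if $x_e$ increases, and it decreases if $x_e$ decreases. Hence
$$P2^{Y_Q}\le\big(1-\tfrac14\mathbb P(x_e\text{ decreases})\big)2^{Y_Q}.$$
If $Y_Q=0$, then $P2^{Y_Q}\le2$. So $U=\sum_Q2^{Y_Q}$ satisfies $PU\le(1-c)U+C$.

Choose an integer $n\ge2C/c^2$. Then $P^nU\le(1-c)U+C/c$, which is at most $(1-c/2)U$ when $U>n$. When $U\le n$, at most $n$ downward jumps lead to $\Sigma$, and this has probability bounded below. Therefore, for a large constant $B$, $n$ steps of the chain killed on $\Sigma$ contract $U+B$ by a fixed factor smaller than one. Since $U$ is bounded at distance one from $\Sigma$, both claims follow. ∎

Let $(Z_n)$ be the jump chain of $X$ observed on $\Sigma$. We call a transition of $Z$ a *step*, and write $\Delta(z)$ for the mean increment of a step from $z$. The probability that a step consists of a given finite sequence of jumps is continuous in $z$ and in the parameters. By Proposition 3.2, so are the law of the increment and $\Delta(z)$, including at infinite coordinates.

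Fix a face $F$ and make both its coordinates infinite. The other coordinates form an irreducible chain, which is positive recurrent by Proposition 3.2. Let $\nu_F$ be its invariant law, and define the *drift* of $F$ by
$$D^F_e=\nu_F(r^+_e-r^-_e)\quad(e\in F),\qquad D^F_e=0\quad(e\notin F).$$
In this situation the steps are regeneration cycles, of mean duration $t_F\in(0,\infty)$. Hence
$$\Delta(z)\to t_FD^F\quad\text{when both coordinates of $z$ in $F$ tend to infinity,}\tag{3}$$
and $D^F$ is continuous in the parameters.

We say that $F=\{e,f\}$ is an *arrow* $e\to f$ if $D^F_e<0<D^F_f$. Its *factor* is then
$$\gamma_F=D^F_f/|D^F_e|.$$
We say that $F$ is a *sink* if both drifts are negative. An arrow $f\to f'$ *follows* an arrow $e\to f$.

**Assumption 3.3.** Every path $\{ij,jk\}$ is an arrow $ij\to jk$. Every fork is an arrow or a sink.

Assumptions 3.1 and 3.3 define an open set of parameters. They are in force until the end of Section 4.1.

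### 3.2 Passage from one face to the next

The *section* of an arrow $F=(e\to f)$ is
$$\Sigma_F=\{z:\ \text{exactly $e$ and $f$ are present, and }|z|^{1/3}\le z_e\le|z|^{1/2}\}.$$
It consists of states in which $e$ has almost finished handing its weight over to $f$.

**Proposition 3.4.** *There are a constant $C$ and a function $\delta(r)\to0$ such that, for $z\in\Sigma$ with $|z|=r$ large, each of the following events has probability at least $1-Cr^{-1/5}$.*

*(a) Within $Cr$ steps, $Z$ enters $\{|\cdot|\le r/2\}$ or enters a section at a point of size at most $Cr$.*

*(b) For $z\in\Sigma_F$: within $Cr$ steps, and keeping its size above $r/C$, $Z$ enters the section of an arrow $G$ following $F$. At the first such entrance, $\big||Z|/r-\gamma_G\big|\le\delta(r)$.*

*The probability that (b) occurs with a given $G$ tends to a limit $p_{FG}>0$ as $r\to\infty$, uniformly on $\Sigma_F$. This limit is continuous in the parameters.*

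We call the event in (b) a *successful passage*.

*Proof.* By (3), there are $k_0$ and $\eta>0$ with the following property. If both coordinates of $z$ in a face $F$ exceed $k_0$, the two corresponding components of $\Delta(z)$ have the signs of $D^F$ and moduli at least $2\eta$, while the other components have total modulus at most $\eta$.

Write $Z_n=z+\sum_{l<n}\Delta(Z_l)+\mathcal M_n$. Then $\mathcal M$ is a martingale with $\mathbb E\|\mathcal M_n\|^2\le Cn$, where $\|\cdot\|$ is the $\ell^1$ norm. Fix a large constant $L$. Let $\mathcal G$ be the event that, during the first $Lr$ steps, $\|\mathcal M_n\|\le r^{0.6}$ and no step has more than $\ln^2r$ jumps. By Doob's inequality and Proposition 3.2, $\mathbb P(\mathcal G^c)\le Cr^{-1/5}$.

**Step 1: leaving an axis.** Fix a main synapse $f$, and let $\rho$ be the first time at which $Z^f\le k_0$. Let $f\to f'$ be an arrow. For a small $\lambda>0$, $e^{-\lambda Z^{f'}}$ is a supermartingale as long as $Z^f,Z^{f'}>k_0$. Hence, if $z_f,z_{f'}>k_0$,
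$$\mathbb P_z\big(Z^{f'}_n\le k_0\text{ for some }n\le\rho\big)\le e^{-\lambda(z_{f'}-k_0)}.\tag{4}$$

Put $\psi(z)=\sum_{e\ne f}s_ez_e$, where $s_e=-1$ if $f\to e$ is an arrow and $s_e=1$ otherwise. Before $\rho$, at most one term of this sum is nonzero, and $\psi$ has mean increment at most $-\eta$ when $|\psi|>k_0$.

Let $\mathcal N$ be the number of visits to $\{|\psi|\le k_0\}$ before $\rho$. From this set, the level $\psi=-k_0-1$ is reached within $2k_0+1$ steps with probability bounded below. So (4) gives $\mathbb E\mathcal N\le C$. Moreover,
$$\psi(Z_n)\le\psi(z)-\eta n+C\mathcal N+\|\mathcal M_n\|\qquad(n\le\rho).\tag{5}$$

Say that $z$ is *near the axis $f$* if $|z|-z_f\le|z|^{0.7}$. Start from such a point and take $n=\lceil r^{0.8}\rceil$. On $\mathcal G\cap\{\mathcal N\le r^{0.6}\}$, the chain moves by $o(r)$ up to time $n$, so $n<\rho$. Then (5) gives $\psi(Z_n)\le-\eta n/2$. Thus, with probability at least $1-Cr^{-1/5}$, the point $Z_n=z+o(r)$ lies in an arrow leaving $f$ and is near no axis.

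**Step 2: crossing a face.** Suppose that $z$ is near no axis, so that it has two coordinates larger than $r^{0.7}$. We work on $\mathcal G$.

Suppose first that its face is an arrow $G=(f\to f')$. Let $T$ be the first time at which $Z^f\le|Z|^{1/2}$. By induction on $n<T\wedge Lr$, we have
$$Z^{f'}_n\ge r^{0.7}-r^{0.6},\qquad Z^f_n>|Z_n|^{1/2}\ge r^{1/3},$$
and the next step stays in the face. By (3), $Z_n=z+nt_GD^G+o(r)$ for $n\le T\wedge Lr$. If $L$ is large, this forces $T<Lr$. Since the last step has at most $\ln^2r$ jumps,
$$Z_T\in\Sigma_G,\qquad|Z_T|=z_{f'}+\gamma_Gz_f+o(r).$$
The size stays comparable to $r$ throughout.

If the face is a sink, the same linear approximation holds until $Z$ is near an axis or $|Z|\le r/2$. This happens within $Lr$ steps, at a size at most $r+o(r)$.

Points of $\Sigma_F$, for $F=(e\to f)$, are near the axis $f$. Steps 1 and 2 and the strong Markov property therefore prove the bounds for (a) and (b).

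**Step 3: the choice of the next face.** Fix $F=(e\to f)$ and $G=(f\to f')$. For finite $z$, let $h(z)$ be the probability that, among the sections of the arrows leaving $f$, the first one visited is $\Sigma_G$. For $z_f=\infty$, let $h(z)$ be the probability that $Z^{f'}_n>k_0$ for all large $n$. Let $H(k)$ be the value of $h$ at $(z_e,z_f)=(k,\infty)$. By (4), $H(k)>0$.

We claim that $H(k)$ is continuous in the parameters, and that
$$h(z)\to H(k)\quad\text{when $z_e=k$ and $z_f\to\infty$.}\tag{6}$$
Let $T_\ell$ be the first time at which $\psi\le-\ell$. When $z_f=\infty$, (5) shows that $\mathbb P(T_\ell>n)\to0$ as $n\to\infty$, locally uniformly in the parameters. So the probability that $Z_{T_\ell}$ lies in $G$ is jointly continuous in $z_f$ and the parameters at $z_f=\infty$. By (4) and Steps 1 and 2, it differs from $h(z)$ by at most $e^{-\lambda(\ell-k_0)}+o(1)$, where the $o(1)$ is absent if $z_f=\infty$. Letting $\ell\to\infty$ proves the claim.

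Now fix $k>k_0$ and $m<k$. Start in $F$ with $z_e>k$, and let $T$ be the first time at which $Z^e\le k$ or $Z^f\le k_0$. Before $T$, the increments of $Z^e$, truncated below at a suitable constant, have mean at most $-\eta$. So from the level $Z^e=k+j$, $j\ge1$, we have $\mathbb ET\le Cj$.

It follows that, from any starting point, the expected number of visits to the level $k+j$ before $T$ is at most $Cj$. The probability that, for some $j$, a step from this level before $T$ has more than $j+m$ jumps is then at most
$$\sum_{j\ge1}Cje^{-c(j+m)}\le Ce^{-cm}.$$
If $z\in\Sigma_F$, then $\mathbb ET\le C\sqrt r$, so $Z^f\ge r/2$ up to time $T$ with probability tending to one. Thus, with probability at least $1-Ce^{-cm}-o(1)$, $Z_T$ lies in $F$ and $k-m\le Z^e_T\le k$. The same holds without the $o(1)$ if $z_f=\infty$.

Put $\omega(k,m)=\max_{0\le j\le m}|H(k-j)-H(k)|+Ce^{-cm}$. The strong Markov property and (6) give
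$$\sup_{k'>k}|H(k')-H(k)|\le\omega(k,m),\qquad\limsup_{z\in\Sigma_F,\ |z|\to\infty}|h(z)-H(k)|\le\omega(k,m).\tag{7}$$

As $k\to\infty$, the law of the increment of $Z^e$ from $(k,\infty)$ converges to a law on $\mathbb Z$ that charges $\pm1$. Any pointwise limit of translates $H(k_n+\cdot)$, with $k_n\to\infty$, is bounded and harmonic for this law. By the Choquet–Deny theorem [1], bounded harmonic functions of an irreducible random walk on $\mathbb Z$ are constant. Hence $\omega(k,m)\to Ce^{-cm}$ as $k\to\infty$.

By (7), $H(k)$ has a limit $p_{FG}$, and $h(z)\to p_{FG}$ along $\Sigma_F$. We also have $|p_{FG}-H(k)|\le\omega(k,m)$. Since $H(k)$ and $\omega(k,m)$ are continuous in the parameters, so is $p_{FG}$. Finally, if $Ce^{-cm}\le\frac12$, then $p_{FG}\ge\frac12\min_{0\le j\le m}H(k-j)>0$. ∎

## 4 Conditions for recurrence and transience

### 4.1 General conditions

Put $p_{FG}=0$ if $G$ does not follow $F$. Consider the matrix indexed by the arrows
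$$M(\theta)=\big(p_{FG}\,\gamma_G^{\,\theta}\big)_{F,G},\qquad\theta\in\mathbb R,$$
and let $\Lambda(\theta)$ be its spectral radius. Since $M(0)$ is stochastic, $\Lambda(0)=1$. The nonzero entries are log-convex in $\theta$, so $\ln\Lambda$ is convex by Kingman's theorem [7].

**Proposition 4.1.** *Under Assumptions 3.1 and 3.3, the following hold.*

*(i) If $\Lambda(\theta)<1$ for some $\theta<0$, then from every initial state the weights almost surely diverge without a winner.*

*(ii) If $\Lambda(\theta)<1$ for some $\theta>0$, then $X$ is recurrent. If moreover $\theta\ge1$, it is positive recurrent and its invariant law has a finite moment of order $\theta-1$.*

*(iii) Suppose that $X$ is recurrent with invariant measure $\nu$, that $M(0)$ is irreducible, and that $\Lambda(\theta)>1$ for some $\theta>0$. Then $\nu(x_e\ge r)\ge cr^{1-\theta}$ for every main synapse $e$ and all large $r$.*

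*Proof.* If $\Lambda(\theta)<\lambda<1$, the positive vector $v=\sum_{n\ge0}\lambda^{-n}M(\theta)^n\mathbf 1$ satisfies $M(\theta)v<\lambda v$. Let $T$ be the final time of a passage and $G$ its final arrow. By Proposition 3.4, there is $r_0$ such that
$$\mathbb E_z\big[v_G|Z_T|^\theta;\ \text{success}\big]\le\lambda\,v_F|z|^\theta\qquad(z\in\Sigma_F,\ |z|\ge r_0).\tag{8}$$

**(i)** By convexity we may assume $-1/5\le\theta<0$. Start from a point $z$ of a section and perform successive passages. Stop when a passage fails or would start from a size below $r_0$. Let $R_n$ be the size after $n$ passages, with the convention $R_n^\theta=0$ once we have stopped. By (8),
$$\mathbb E\big[R_n^\theta\mid\text{first $m$ passages}\big]\le C\lambda^{n-m}R_m^\theta.\tag{9}$$
The conditional probability of stopping at passage $n+1$ is at most $CR_n^\theta$. So the probability of ever stopping is at most $C|z|^\theta$.

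Let $\mathcal W$ be the event that an infinite sequence of successful passages starts at some time, and let $u(z)=\mathbb P_z(\mathcal W)$. We have shown that $u\ge\frac12$ at all large points of the sections. By irreducibility, $u>0$ everywhere. Put $u_n=\min(\frac12,\min_{|z|\le2^n}u(z))$. Proposition 3.4(a) gives
$$u_{n+1}\ge(1-C2^{-n/5})\,u_n$$
for large $n$, so $\inf_\Sigma u>0$. The event $\mathcal W$ is shift invariant, so $u(Z_n)\to\mathbf 1_{\mathcal W}$ by Lévy's zero–one law. Hence $\mathcal W$ is almost sure.

Three consecutive arrows have no synapse in common, because a face has only one orientation. So on $\mathcal W$ every synapse is absent at arbitrarily large times.

It remains to estimate the growth. By (9), Markov's inequality and the Borel–Cantelli lemma, an infinite sequence of successful passages almost surely satisfies, for large $n$,
$$R_n\ge e^{cn},\qquad R_n\ge n^{-3/|\theta|}\max_{m\le n}R_m.$$
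The first $n+1$ passages thus take at most $C\sum_{m\le n}R_m=R_n^{1+o(1)}$ steps, and $|Z|\ge R_n/C$ during the last one. Hence $|Z_l|\ge l^{1-o(1)}$. Almost surely, step $l$ has $O(\ln l)$ jumps, and the number of jumps up to time $t$ is comparable to $t$. Therefore $|X_t|=t^{1+o(1)}$.

**(ii)** Put $\Phi(z)=v_F|z|^\theta$ on $\Sigma_F$, and $\Phi(z)=B|z|^\theta$ outside the sections, where $B$ is a large constant. Let $r=|z|$. Let $T$ be the entrance time of Proposition 3.4(b) if $z$ is in a section, and that of (a) otherwise, truncated at $Cr$.

The number $\mathcal J$ of jumps in $Cr$ steps satisfies $\mathbb E\mathcal J^s=O(r^s)$ for every $s>0$. By the Cauchy–Schwarz inequality, the failure event contributes $o(r^\theta)$ to $\mathbb E_z\Phi(Z_T)$. In case (b), the success event is controlled by (8). In case (a), it contributes at most $\max(C,2^{-\theta}B)\,r^\theta$, with $C$ independent of $B$. Taking $B$ and then $r_0$ large, we obtain $\lambda'<1$ such that
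$$\mathbb E_z\Phi(Z_T)\le\lambda'\Phi(z)\qquad(|z|\ge r_0).$$

Iterate these stopping times until the chain is found in the finite set $\Sigma_0=\Sigma\cap\{|z|<r_0\}$. The expected sum of the successive values of $\Phi$ is at most $\Phi(z)/(1-\lambda')$. So $\Sigma_0$ is reached almost surely, and $X$ is recurrent.

Let $\theta\ge1$. During one iteration, the time integral of $(1+|X_t|)^{\theta-1}$ has expectation at most $C\,\mathbb E(1+r+\mathcal J)^\theta\le C\Phi(z)$. This integral therefore has finite expectation over an excursion from $\Sigma_0$. The invariant measure is a finite combination of the occupation measures of such excursions, so it integrates $(1+|x|)^{\theta-1}$.

**(iii)** Choose $\zeta\in(0,1)$ with $\zeta^{1+\theta}\Lambda(\theta)=1$, and put $p'=\zeta p$ and $\gamma'=\zeta\gamma$. Start from a point of $\Sigma_F$ of size at least some $r_0$. With probability at least $p'_{FG}$, the passage succeeds, ends in $\Sigma_G$, and multiplies the size by at least $\gamma'_G$.

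Let $v$ now be the Perron vector of $M(\theta)$. Then $\tilde p_{FG}=p'_{FG}(\gamma'_G)^\theta v_G/v_F$ is an irreducible stochastic matrix. The stationary mean of $\ln\gamma'$ under $\tilde p$ is the derivative at $\theta$ of $s\mapsto\ln(\zeta^{1+s}\Lambda(s))$. This convex function is negative at $0$ and zero at $\theta$, so the mean is positive. Hence, under $\tilde p$, the products $\Pi_n=\gamma'_{F_1}\cdots\gamma'_{F_n}$ tend to infinity. For some $c_0\in(0,1)$, they stay above $c_0$ with probability at least $\frac12$.

Fix $z\in\Sigma_{F_0}$ with $|z|\ge r_0/c_0$. Consider the sequences $F_1,\dots,F_n$ whose products stay above $c_0$ and exceed $r$ for the first time at index $n$. For each of them,
$$\prod_lp'_{F_{l-1}F_l}=\frac{v_{F_0}}{v_{F_n}}\,\Pi_n^{-\theta}\prod_l\tilde p_{F_{l-1}F_l}\ge cr^{-\theta}\prod_l\tilde p_{F_{l-1}F_l}.$$
These sequences describe disjoint events. Summing, with probability at least $cr^{-\theta}$ the chain reaches a section at size at least $r$ before visiting $0$.

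By irreducibility of $M(0)$, a bounded number of further passages gives $X^e\ge cr$ with probability bounded below. The rates are bounded, so $X^e$ then stays above $cr/2$ for an expected time of order at least $r$. Finally, $\nu$ is proportional to the occupation measure of an excursion from $0$, and such an excursion visits $z$ with positive probability. Rescaling $r$ gives the claim. ∎

### 4.2 A family of networks with explicit drifts

We take $N=3$; Annex A adds the other neurons. Let $g$ be large, $a$ small, $b_1,b_2,b_3\in\{1,2\}$ and $K\in[1,3]$. Set
$$\xi_j(0)=\xi_j(1)=a,\qquad\xi_j(2)=1,\qquad\xi_j(n)=b_jg\quad(n\ge3),\tag{10}$$
$$\beta=1,\qquad\tau_+=\tau_-=\tau=ag^{-3/2},\qquad A_-=1,\qquad A_+=Ka/g,\tag{11}$$
and write $K_j=Kb_j$. The gain (10) is a uniform limit of sigmoids on $\mathbb N$: take $\alpha_m=a$ and $S_0=b_jg-a$, choose $x_0$ so that the value at $2$ is $1$, and let $\sigma\to\infty$.

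We measure rates and drifts in units of $\tau a^2$, and write $u_e=r^+_e/(\tau a^2)$ and $d_e=r^-_e/(\tau a^2)$.

**Proposition 4.2.** *Let $\delta>0$. If $g$ is large enough, and then $a$ is small enough, the following holds for all $K\in[1,3]$. Assumption 3.1 is satisfied and, up to errors at most $\delta$, the drifts are*
$$(D_{ij},D_{jk})=(K_j-4,\ 2K_k-2)\quad\text{on the path }\{ij,jk\},$$
$$(D_{ij},D_{ik})=\big(K_j-\tfrac52,\ K_k-\tfrac52\big)\quad\text{on the fork }\{ij,ik\}.$$

The reason is as follows. The synapse $ij$ is depressed when $i$ fires just after $j$. This is much more likely if $k$ is already active, because two minimal inputs give the rate $\xi_i(2)=1$. A strong synapse $jk$ makes $k$ outlast each burst of activity, and so it erodes $ij$.

*Proof.* Here $C$ is an absolute constant. The constants $C_g$, and the terms $O(a^n)$ and $o(\cdot)$ as $a\to0$, may depend on $g$. The rates depend on $w$ only through the values $\min(w^{ij},3)$, so all estimates are uniform in $w$.

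**Step 1: the rates as $a\to0$.** Write $\xi_{ij}=\xi_j(w^{ij})$ and $\bar\xi_j=\xi_j(w^{ij}+w^{kj})\ge1$. Let $\chi_{ij}=\xi_{ij}$ if $ij$ is present, and $\chi_{ij}=0$ otherwise.

Index the states of $V$ by their sets of active neurons. For $a=0$, the state $\emptyset$ is absorbing and is reached from every state. So $\mu_\emptyset=1+O(a)$, and $\mu_v=am_v+O(a^2)$ for $v\ne\emptyset$, where $m$ solves the balance equations
$$\begin{aligned}m_i(1+\chi_{ij}+\chi_{ik})&=1+m_{ij}+m_{ik},\\ m_{ij}(2+\bar\xi_k)&=m_i\chi_{ij}+m_j\chi_{ji}+m_{123},\\ 3m_{123}&=m_{12}\bar\xi_3+m_{13}\bar\xi_2+m_{23}\bar\xi_1.\end{aligned}\tag{12}$$
The first line gives $m_i\ge1/(5g)$. Put $m_*=m_{12}+m_{13}+m_{23}$. Summing the equations gives
$$\sum_{i\ne j}m_i\chi_{ij}=2m_*,\qquad m_1+m_2+m_3=3.\tag{13}$$

In (2) we have $\mu B_i\mathbf 1=O(a)$ and $\tau=O(a)$. Therefore
$$c_{ij}/\tau=(1+O(a))\big(\mu B_iB_j\mathbf 1+\tau\,\mu B_iO_iB_j\mathbf 1\big)+O(a^3).$$
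Listing the states from which $i$ can spike, we find
$$\mu B_iB_j\mathbf 1=\mu_\emptyset a\,\xi_{ij}+\mu_k\xi_{ki}\bar\xi_j,$$
$$\mu B_iO_iB_j\mathbf 1=\mu_\emptyset a\,(a+\xi_{ik}\bar\xi_j)+\mu_k\xi_{ki}(\xi_{kj}+\xi_{ij})+\mu_j\xi_{ji}\xi_{ij}+\mu_{jk}\bar\xi_i\bar\xi_j.$$
With (1) and (11), this gives, as $a\to0$,
$$u_{ij}\to\frac Kg\big(\chi_{ij}+m_k\chi_{ki}\bar\xi_j\big),\qquad a\,d_{ij}\to\chi_{ji}+m_k\chi_{kj}\bar\xi_i.\tag{14}$$
If $ji$ and $kj$ are both absent, it gives more precisely
$$d_{ij}\to1+m_k\bar\xi_i+g^{-3/2}\,\bar\xi_i\big(\chi_{jk}+m_{ik}\bar\xi_j\big).\tag{15}$$

**Step 2: circuits.** By (14), we always have $u_{ij}\le C_g$ and $d_{ij}\le C_g/a$. Also,
$$d_{ij}\ge1/(C_ga)\quad\text{if $ji$ or $kj$ is present.}\tag{16}$$
This settles the circuits with two elements.

Suppose a directed triangle is present. Then every $\bar\xi_j$ lies in $[g,2g]$, and $m_*\ge3/2$ by (13). By (12), $m_{123}\ge gm_*/3$ and $m_{ik}\ge m_{123}/(4g)\ge m_*/12$. So (13)–(16) give, for each synapse $e$ of the triangle and small $a$,
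$$u_e\le Cm_*,\qquad d_e\ge g^{1/2}m_*/C.\tag{17}$$
Assumption 3.1 follows for large $g$. If no other main synapse is present, (15) also gives
$$d_e\le Cg\,m_*.\tag{18}$$

**Step 3: the rates on a face.** Up to relabelling, $F$ is the path $\{12,23\}$ or the fork $\{12,13\}$. Let $\Omega_0$ be the event that the other four main synapses are absent. On $\Omega_0$, in both cases, $\bar\xi_1=1$, $\bar\xi_2=b_2g$, $\bar\xi_3=b_3g$ and $\chi_{31}=\chi_{32}=0$. Equations (12) and (13) give successively
$$m_{23}\le m_3-1\le2,\qquad m_2\chi_{23}+m_{123}=3m_{23}\le6,\qquad m_{12},\,m_{13}\le18/g,$$
$$m_1(1+\chi_{12}+\chi_{13})=1+O(1/g).$$

On the path, $m_1,m_2=O(1/g)$. Hence $m_3=3+O(1/g)$ and $m_1b_2g=1+O(1/g)$. On the fork, $m_1=O(1/g)$ and $m_2-m_3=m_{12}-m_{13}$, so $m_2,m_3=\frac32+O(1/g)$. By (14) and (15), up to errors $Cg^{-1/2}+o(1)$, the rates on $\Omega_0$ are
$$\begin{aligned}\text{path:}&\quad u_{12}=K_2,\quad d_{12}=4,\quad u_{23}=2K_3,\quad d_{23}=2;\\ \text{fork:}&\quad u_{1j}=K_j,\quad d_{1j}=\tfrac52\qquad(j=2,3).\end{aligned}$$

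**Step 4: excursions away from the face.** It remains to show that, for $e\in F$,
$$\nu_F(1+u_e+d_e;\ \Omega_0^c)\le Cg^{-1/2}+o(1).\tag{19}$$
We use the balance of upward and downward jumps, $\nu_F(u_f)=\nu_F(d_f;\,x_f\ge1)$ for $f\notin F$.

*The path.* Let $\Omega_2$ be the event that one of $21,32,13$ is present, and let $\Omega_1=(\Omega_0\cup\Omega_2)^c$. These three synapses satisfy (16). By (14), their upward rates are $o(1)$ outside $\Omega_2$. Their balance equations give
$$\nu_F(\Omega_2)/(C_ga)\le o(1)+C_g\,\nu_F(\Omega_2).$$
So $\nu_F(\Omega_2)=o(a)$, and $\Omega_2$ contributes $o(1)$ to (19).

On $\Omega_1$, the present main synapses are exactly $12,23,31$. On $\Omega_0$, we have $u_{31}\to Km_2\chi_{23}/g\le18/g$. The balance of the synapse $31$ and Assumption 3.1 give
$$\nu_F(d_{31};\Omega_1)\le18/g+\tfrac14\nu_F(d_{31};\Omega_1)+o(1).$$
By (17) and (18), $1+u_e+d_e\le Cg^{1/2}d_{31}$ on $\Omega_1$. This proves (19) for the path.

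*The fork.* Let $y=x_{21}+x_{31}+x_{23}+x_{32}$. These four synapses satisfy (16). Balancing the flow between consecutive values of $y$ gives $\nu_F(y=n+1)\le C_ga\,\nu_F(y=n)$. So $\nu_F(y\ge1)=O(a)$ and $\nu_F(y\ge2)=O(a^2)$.

It only remains to bound the contribution of $d_{12}+d_{13}$ on the four events $\Omega_f=\{x_f=y=1\}$. On each of them we use $\nu_F(d_f;\Omega_f)\le\nu_F(u_f)$.

For $f=21$ or $31$, (14) gives $\nu_F(u_f)=o(1)$. Hence $\nu_F(\Omega_f)=o(a)$, and the contribution is $o(1)$.

For $f=23$, (14) and Step 3 give $\nu_F(u_f)\le C+o(1)$. On $\Omega_{23}$,
$$a\,d_{23}\to m_1\chi_{13}\bar\xi_2\ge g/5,\qquad a\,d_{13}\to m_2\le3,\qquad a\,d_{12}\to0.$$
So the contribution is at most $C/g+o(1)$. The case $f=32$ is symmetric. This proves (19), and with it the proposition. ∎

## 5 Applications

### 5.1 Three identical neurons, and two neurons

*Proof of Theorem 2.2.* Take $b_1=b_2=b_3=1$ and $K\in(2,\frac52)$ in Proposition 4.2, with $\delta$ small. Every fork is a sink. Every path is an arrow, with factor close to
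$$\frac{2K-2}{4-K}>1.$$
So Assumption 3.3 holds, and the row sums of $M(\theta)$ are smaller than one for $\theta<0$. Proposition 4.1(i) applies. All these conditions are open, so they persist when (10) is replaced by a close sigmoid, and in a neighbourhood of the resulting parameters.

Now let $N=2$ and $p^+<p^-$. Then $A_+<A_-$ and $\tau_+\le\tau_-$, so (1) gives $r^+_{ij}\le(A_+/A_-)\,r^-_{ji}$. The two drifts at $w=(\infty,\infty)$ therefore have a negative sum. After relabelling, there are $\eta>0$ and $k_0\ge2$ such that $r^+_{21}\le(1-\eta)r^-_{21}$ when both weights are at least $k_0$.

Consider the event that, after the $n$-th jump, $W^{21}$ gains $\ln^2n$ before either weight is below $k_0$. By the gambler's ruin estimate, its probability is at most $(1-\eta)^{\ln^2n}$. So almost surely it occurs for finitely many $n$ only.

Suppose the weights diverge without a winner. Take a large time at which $W^{21}=1$, and let $t$ be the next time at which $W^{12}<k_0$. Then $W^{21}_t\ge\sqrt t$. Since its last upward jump to $k_0$, which has index $O(t)$, the weight $W^{21}$ has gained at least $\sqrt t-k_0$ while both weights were at least $k_0$. This contradicts the previous paragraph. ∎

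*Remark.* For $K\in(1,2)$ the same construction has all factors smaller than one, so the weights are positive recurrent by Proposition 4.1(ii). Yet every synapse has a drift bounded below by a positive constant on an unbounded set of states. The drift criteria of [3] do not cover this case.

### 5.2 One neuron with a higher maximal rate

*Proof of Theorem 2.3.* Take $(b_1,b_2,b_3)=(2,1,1)$ and $K\in[\frac32,\frac74]$ in Proposition 4.2, using Annex A if $N>3$. Changing $K$ changes only $A_+$. For small $\delta$, the fork $\{12,13\}$ is a sink, and the other eight faces are the arrows
$$12\to23\to31\to12,\qquad13\to32\to21\to13,\qquad23\to21,\qquad32\to31.\tag{20}$$
This graph is strongly connected, so $M(\theta)$ is irreducible. With $\{j,k\}=\{2,3\}$, the factors are as follows, up to errors that vanish with $\delta$.

| arrow | factor | $K=3/2$ | $K=7/4$ |
|---|---|---|---|
| $1j\to jk$ | $(2K-2)/(4-K)$ | $2/5$ | $2/3$ |
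| $jk\to k1$ | $(4K-2)/(4-K)$ | $8/5$ | $20/9$ |
| $jk\to j1$ | $(4K-5)/(5-2K)$ | $1/2$ | $4/3$ |
| $j1\to1k$ | $(2K-2)/(4-2K)$ | $1$ | $3$ |

The second factor exceeds the third on the whole interval, because
$$(4K-2)(5-2K)-(4K-5)(4-K)=(2-K)(4K+5)>0.$$
So the geometric mean of the factors is larger on the cycle $12\to23\to31\to12$ than on the cycle $12\to23\to21\to13\to32\to31\to12$.

Let $\mathcal O$ be the set of parameters that satisfy Assumptions 3.1 and 3.3, have the arrows (20), and satisfy this strict inequality between geometric means. It is open and contains our segment.

On $\mathcal O$, the function $\ln\Lambda$ is convex, and it is analytic because the Perron root is simple. For each cycle of length $n$, $\Lambda(\theta)^n$ is at least the product of the entries of $M(\theta)$ along the cycle. So the slope of $\ln\Lambda$ at $+\infty$ is at least the logarithm of the larger geometric mean, and its slope at $-\infty$ is at most the logarithm of the smaller one. Hence $\ln\Lambda$ is not linear, and it is strictly convex.

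It follows that $\ell(\theta)=\theta^{-1}\ln\Lambda(\theta)$ is strictly increasing on $\mathbb R\setminus\{0\}$. Define
$$\kappa=\sup\{\theta\ne0:\ \ell(\theta)<0\},\qquad\sup\emptyset=-\infty.$$
For $\theta\ne0$, we have $\kappa>\theta$ if and only if $\ell(\theta)<0$, and $\kappa<\theta$ if and only if $\ell(\theta)>0$. Since $p_{FG}$ and $\gamma_G$ are continuous in the parameters, so is $\kappa$.

We now apply Proposition 4.1.

- If $\kappa<0$, then $\Lambda<1$ on $(\kappa,0)$, and (i) gives statement 4.
- If $\kappa>0$, then $\Lambda<1$ on $(0,\kappa)$ and $\Lambda>1$ on $(\kappa,\infty)$. The chain is recurrent by (ii).
- If $0<\kappa<1$, then (iii) with $\theta\in(\kappa,1)$ shows that $\nu$ has infinite mass. This is statement 3.
- If $\kappa>1$, then (ii) gives positive recurrence and all moments of order smaller than $\kappa-1$. This is statement 1 and, by Markov's inequality, the upper bound in statement 2. The lower bound is (iii) with $\theta\downarrow\kappa$.

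Finally, any three consecutive arrows consist of one from the first row of the table, one from the second or third row, and one from the last row. At $K=\frac32$, the product of their factors is close to $\frac{16}{25}$ or $\frac15$. So $M(\theta)^3$ has row sums smaller than one for every $\theta>0$, and $\kappa=+\infty$. At $K=\frac74$, the product is close to $\frac{40}9$ or $\frac83$, and in the same way $\kappa=-\infty$.

The segment is compact and these inequalities are strict, so all of this persists when the gains are replaced by close sigmoids. By the intermediate value theorem, $\kappa$ takes every value on the segment. ∎

## 6 Discussion

#### Mathematical results

Between light-tailed equilibrium and divergence, the model has two further phases, and each occupies an open set of parameters. In the first, the stationary weights have a power-law tail, which can be heavy enough to make their mean infinite. In the second, all weights return simultaneously to their minimum infinitely often, but there is no stationary law. The boundaries are given by $\Lambda'(0)=0$ for recurrence and $\Lambda(1)=1$ for positive recurrence. No face drift vanishes at either boundary, so these transitions cannot be read from the signs of those drifts.

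#### Limitations and future work

Our results concern the averaged chain, as do the recurrence results of [3]. We do not treat $\epsilon>0$, nor the critical values $\kappa=0$ and $\kappa=1$. The tails are determined only up to a factor $r^{o(1)}$.

The examples have a large ratio between maximal and spontaneous rates, and windows much shorter than $1/\beta$. We give no lower bound on the size of the open sets, and we make no claim for the biological parameters used in [3]. For $N>3$ our additional neurons are almost silent. We do not know whether identical neurons can have an open null recurrent phase.

#### Relation to previous work

The spectral criterion of Section 4.1 follows the picture of [2] and [11], and moments of passage times for walks on such complexes are studied in [10]. Our version allows unbounded excursions away from the faces and rates that are only asymptotically homogeneous. Instability through growing oscillations is known in queueing networks [16], and power laws produced by random factors go back to Kesten [6]. The new point is that an additive STDP rule generates this structure by itself.

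In neuroscience, the elimination of loops by STDP, which underlies Assumption 3.1, was studied in [8]. Heavy-tailed synaptic weights have been obtained by postulating random multiplicative updates [18] or preferential growth [9]. Bounded oscillations of the weights under STDP were observed in [12]. The expression "winnerless competition" was introduced for neuronal activity in [13].

#### Conclusion

Under stochastic STDP, the total weight can grow almost linearly while no connection is kept. The same mechanism yields power laws and a null recurrent phase, with no change to the plasticity rule.

## Annex A: More than three neurons

Let $N>3$. Keep (10) and (11), and give each neuron $l>3$ the gain
$$\xi_l(0)=a',\qquad\xi_l(n)=a'/\sqrt a\quad(n\ge1).$$
This gain is also a uniform limit of sigmoids. We show that Proposition 4.2 still holds if $a'$ is small enough, given $a$ and $g$.

For $a'=0$, the chain $V$ has a single closed class, in which the neurons $l>3$ are at rest. So $\mu$ and formula (2) are continuous at $a'=0$, where they give the three-neuron rates of the main synapses. Only finitely many values of $(\min(w^{ij},3))_{ij}$ occur. Hence, for small $a'$, the rates $u_e,d_e$ of the main synapses are within $a$ of their three-neuron values for all $w$, and $1-\mu_\emptyset\le C_ga$.

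Next, $(I+\tau q-\tau O_i)^{-1}\mathbf 1\le\mathbf 1$. So (2) gives, for all $i\ne j$ and small $a$,
$$c_{ij}\le\tau\,(\mu B_i\mathbf 1)\sup\xi_j,\qquad c_{ji}\ge\tfrac\tau2\,\xi_j(0)\,\xi_i(1),$$
where the lower bound keeps only the term $n=0$ and the state $\emptyset$. For every neuron,
$$\mu B_i\mathbf 1\le\xi_i(0)+(1-\mu_\emptyset)\sup\xi_i\le C_g\,\xi_i(0).$$
Therefore
$$\frac{r^+_{ij}}{r^-_{ij}}\le C_g\,a\;\frac{\xi_i(0)}{\xi_i(1)}\;\frac{\sup\xi_j}{\xi_j(0)}.$$
The right-hand side is at most $C_g\sqrt a$ if $i>3$ or $j>3$. So Assumption 3.1 holds for the singleton circuits as well. The rest of the proof of Proposition 4.2 uses only the estimates on the rates of the main synapses and their balance equations, and it applies unchanged. ∎
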